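\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{url}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\bias}{\|\Gamma^{*,\epsilon}-\Gamma^*\|_{\mathrm F}}
\newcommand{\cX}{\mathcal X}

\title{\bf A Short Proof of a Sharp Bias Bound\\ for the SOFT Top-$k$ Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The top-$k$ operation marks the $k$ smallest of $n$ scores and is discontinuous. Xie et al.\ (2020) smoothed it by entropic optimal transport. Their main theorem bounds the resulting bias in terms of the gap between the $k$-th and $(k+1)$-th scores, and its proof examines the vertices of a transport polytope. We replace this analysis by one identity and two elementary inequalities, which determine the worst-case bias exactly for every $n$, $k$, gap and regularization strength. The original bound turns out to be false as printed, because a factor $1/n$ is lost in its proof. Our bound implies the printed one for every choice of parameters at which that one is true, and it always improves on what the repaired original argument gives. We also include a brief proof of the accompanying differentiability theorem.
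\end{abstract}

\section{Introduction}

Selecting the $k$ smallest of $n$ scores is a basic step in nearest neighbor classification, beam search and sparse attention. The indicator vector of the selected set is piecewise constant, so it passes no useful gradient to the model that produced the scores. The SOFT top-$k$ operator of \citet{xie} addresses this by writing the selection as an optimal transport plan $\Gamma^*$ and adding an entropy term of strength $\epsilon$, which produces a smooth plan $\Gamma^{*,\epsilon}$.

Two theorems support that construction. The first says that the operator is differentiable with a nonzero Jacobian. The second, which is the main quantitative result, asserts that for distinct scores and the squared Euclidean cost
\begin{equation}\label{eq:claim}
\bias\le\frac{\epsilon\ln(2n)}{n\delta},
\end{equation}
where $\delta$ is the gap between the $k$-th and $(k+1)$-th smallest scores. Its proof takes three lemmas: an entropy and angle estimate over the vertices of the feasible polytope, a description of these vertices, and a minimization over all $k$-subsets.

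Inequality \eqref{eq:claim} cannot be proved as it stands, since it fails on an explicit list of $512$ scores (Example~\ref{ex}). With its normalization corrected, the original argument gives a bound $n$ times larger (Section~\ref{sec:diss}).

In this note we prove the best possible inequality in the same parameters, and by a shorter argument. The proof looks at the errors on the two scores next to the gap. Optimality ties these two errors together by one identity, and conservation of mass controls all other errors in terms of them. A convenient form of the result is
\[
\bias\le\frac{\sqrt{2/n}}{1+e^{\delta/\epsilon}}.
\]
We state the exact form in Section~\ref{sec:method} and compare it with \eqref{eq:claim} in Section~\ref{sec:compare}. Earlier work is discussed in Section~\ref{sec:related}. The whole proof of the bound consists of Proposition~\ref{prop} and the half page in Appendix~\ref{app:bias}. It uses neither duality nor Sinkhorn's scaling theorem.

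\medskip
\noindent{\bf Notations.} Throughout, $1\le k\le n-1$ and $\epsilon>0$. We write $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, $\mathbf 1_n$ for the vector of $n$ ones, and $\mathbb I(\cdot)$ for the indicator of a condition. As usual, $0\ln0=0$.

\section{SOFT Top-$k$ Operator}\label{sec:method}

\subsection{Problem Statement}

Let $\cX=(x_1,\dots,x_n)$ be real scores, and let $\sigma$ be a permutation with $x_{\sigma_1}\le\dots\le x_{\sigma_n}$. The gap is $\delta=x_{\sigma_{k+1}}-x_{\sigma_k}$. When $\delta>0$, we let $A\in\{0,1\}^n$ be the indicator vector of $\{\sigma_1,\dots,\sigma_k\}$. The feasible transport plans form the set
\[
\Delta=\Big\{\Gamma\in\mathbb R_{\ge0}^{n\times2}:\ \Gamma\mathbf 1_2=\mathbf 1_n/n,\ \ \Gamma^\top\mathbf 1_n=[k/n,\,(n-k)/n]^\top\Big\}.
\]
For a cost matrix $C\in\mathbb R^{n\times2}$, put
\[
\Gamma^*=\argmin_{\Gamma\in\Delta}\sum_{i,j}C_{ij}\Gamma_{ij},\qquad
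\Gamma^{*,\epsilon}=\argmin_{\Gamma\in\Delta}\sum_{i,j}\big(C_{ij}\Gamma_{ij}+\epsilon\,\Gamma_{ij}\ln\Gamma_{ij}\big).
\]
The SOFT top-$k$ operator sends $\cX$ to $A^\epsilon$, the first column of $n\Gamma^{*,\epsilon}$.\footnote{\citet{xie} use the second column in some formulas. That column is $\mathbf 1_n-A^\epsilon$, so the choice affects only the sign of the Jacobian below.} The \emph{squared cost} is $C_{i1}=x_i^2$, $C_{i2}=(x_i-1)^2$. We write $c_i=C_{i1}-C_{i2}$, so that $c_i=2x_i-1$ for the squared cost.

\subsection{Parameterizing the Plans by a Threshold}

Both plans are determined by one scalar. This is known (see Section~\ref{sec:related}), and we include the proof for completeness.

\begin{proposition}\label{prop}
For any cost, the $i$-th row of $n\Gamma^{*,\epsilon}$ is $(A_i^\epsilon,1-A_i^\epsilon)$, where
\begin{equation}\label{eq:logistic}
A_i^\epsilon=\frac1{1+e^{(c_i-\tau)/\epsilon}}
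\end{equation}
and $\tau$ is the unique real number for which these values sum to $k$. For the squared cost and $\delta>0$, the $i$-th row of $n\Gamma^*$ is $(A_i,1-A_i)$.
\end{proposition}

\begin{proof}
The feasible plans are those with rows $(a_i,1-a_i)/n$, where $a\in[0,1]^n$ and $\sum_ia_i=k$. For any fixed $\tau$, the objective multiplied by $n$ differs by a constant from
\[
\sum_{i=1}^n\Big[(c_i-\tau)a_i+\epsilon a_i\ln a_i+\epsilon(1-a_i)\ln(1-a_i)\Big].
\]
Each summand is strictly convex on $[0,1]$, and its derivative vanishes at \eqref{eq:logistic}. The sum of these minimizers increases continuously and strictly from $0$ to $n$ as $\tau$ runs through $\mathbb R$. Hence exactly one $\tau$ makes them feasible, and they then give the unique optimum. Without the entropy terms, take $c_{\sigma_k}<\tau<c_{\sigma_{k+1}}$. Each summand is then uniquely minimized at $a_i=A_i$.
\end{proof}

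\subsection{Smoothness and Bias}

The first theorem contains Theorem~1 of \citet{xie}.

\begin{theorem}\label{thm:diff}
If each $C_{ij}$ is a differentiable function of $x_i$, then $\cX\mapsto A^\epsilon$ is differentiable on $\mathbb R^n$. For the squared cost, every entry of its Jacobian is nonzero at every $\cX\in\mathbb R^n$.
\end{theorem}

The second assertion needs some assumption on the cost, since a constant cost gives a constant operator. The original proof also uses the squared cost at this point.

The main theorem takes the place of \eqref{eq:claim}.

\begin{theorem}\label{thm:bias}
Let $\kappa=n/\big(2\sqrt{k(n-k)}\big)\ge1$. For the squared cost and any scores with gap $\delta>0$,
\begin{equation}\label{eq:main}
\bias\ \le\ \frac{\sqrt{2/n}}{\kappa+\sqrt{\kappa^2-1+e^{2\delta/\epsilon}}}\ \le\ \frac{\sqrt{2/n}}{1+e^{\delta/\epsilon}}.
\end{equation}
The first inequality is an equality when the scores take only two values. For every $n,k,\delta,\epsilon$, the middle expression is the supremum of the left side over distinct scores with gap $\delta$.
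\end{theorem}

Both theorems are proved in Appendix~\ref{app:proofs}. By the last assertion, every valid bound on $\bias$ in terms of $n,k,\delta,\epsilon$ follows from \eqref{eq:main}.

\section{Comparison with the Original Bound}\label{sec:compare}

Nothing in this section is needed for the two theorems. We first give a counterexample to \eqref{eq:claim} that can be checked by hand.

\begin{example}\label{ex}
Take $n=512$, $k=256$, $\epsilon=1$ and the distinct scores
\[
\pm\tfrac12\ln(3+j/1000),\qquad j=0,1,\dots,255.
\]
Then $\delta=\ln3$. The choice $\tau=-1$ in \eqref{eq:logistic} gives $A_i^\epsilon=1/(1+e^{2x_i})$. It is the correct threshold, because the values at $x$ and $-x$ add up to $1$. Each of the $1024$ entries of $n(\Gamma^{*,\epsilon}-\Gamma^*)$ therefore has absolute value $1/(4+j/1000)>1/4.3$ for some $j$. Consequently
\[
n\bias>\frac{32}{4.3}>7>\log_3 1024=\frac{\epsilon\ln(2n)}{\delta}.
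\]
\end{example}

For given $n,k,\delta,\epsilon$, inequality \eqref{eq:claim} holds for all distinct scores exactly when its right side is at least the middle expression of \eqref{eq:main}. The following corollary, proved in Appendix~\ref{app:compare}, gives a correction of the original shape and some explicit ranges of validity.

\begin{corollary}\label{cor}
Consider the squared cost and distinct scores.
\begin{enumerate}
\item[(i)] One always has
\[
\bias\le\sqrt{\frac{\min(k,n-k)}2}\cdot\frac{\epsilon\ln(2n)}{n\delta}.
\]
\item[(ii)] Inequality \eqref{eq:claim} holds if $\min(k,n-k)\le2$, and also if $\epsilon\ln(2n)\le2\delta$.
\item[(iii)] For a given $n$, inequality \eqref{eq:claim} holds for all $k$, $\epsilon$ and $\cX$ if and only if $n\le248$.
\end{enumerate}
\end{corollary}

\section{Related Work}\label{sec:related}

The operator, the description of $\Gamma^*$, and the idea of bounding the bias through $\delta$ are due to \citet{xie}. Their differentiability proof follows \citet{luise} and works with all the dual variables.

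Formula \eqref{eq:logistic} and its derivative appear in the Limited Multi-Label layer of \citet{lml}, and \citet{dcem} add a temperature. \citet{ahle} obtains the Jacobian by differentiating the scalar threshold equation, and \citet{ixtli} carry out the same reduction for the SOFT operator itself. We claim no novelty for Proposition~\ref{prop} or for the proof of Theorem~\ref{thm:diff}. Convergence of threshold operators to the hard selection is shown by \citet{dcem} and \citet{lapsum}.

Exponential decay of the entropic bias is known for general linear programs. \citet{cominetti} proved it asymptotically. \citet{weed} made it explicit, with an exponent that equals $2\delta/(n\epsilon)$ for the present problem. \citet[Corollary~3.3]{mueller} use Fisher--Rao gradient flows to get a bound whose exponent here is $\delta/\epsilon$. It holds for small $\epsilon$ and carries a factor that grows like a power of $1/\epsilon$. Thus the exponent in \eqref{eq:main} is not new. Our contribution is the short argument, the exact worst case for all $\epsilon$, and the correction of \eqref{eq:claim}. We know of no earlier source for these.

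The two facts from which our argument starts are classical. One is the invariance of cross-ratios of a matrix under row and column scaling, and the other is conservation of mass. If \eqref{eq:logistic} is read as a Fermi--Dirac distribution, they parallel the law of mass action and charge neutrality in an intrinsic semiconductor \citep[Chapter~28]{ashcroft}.

\section{Discussion}\label{sec:diss}

\noindent{\bf The missing factor.} The third lemma in Appendix~A of \citet{xie} minimizes the ratio of the increase in cost to the distance from $\Gamma^*$, over the other vertices of $\Delta$. The minimum comes from exchanging rows $\sigma_k$ and $\sigma_{k+1}$. Each row has mass $1/n$, so the cost increases by $2\delta/n$, the distance is $2/n$, and the ratio is $\delta$. The lemma omits the mass from the cost and obtains $n\delta$. After correction, that argument gives $\bias\le\epsilon\ln(2n)/\delta$. Corollary~\ref{cor}(i) improves this by a factor of at least $2\sqrt n$.

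\medskip
\noindent{\bf Why the proof is shorter.} The original argument first bounds the excess cost of $\Gamma^{*,\epsilon}$ and then converts cost into distance. The conversion is what requires the geometry of $\Delta$, and the bounds of \citet{weed} and \citet{mueller} also pass through its vertices or edges. We estimate the distance directly. We also never have to locate the threshold $\tau$, because it cancels when the odds at the two ends of the gap are multiplied.

\appendix

\section{Theoretical Guarantees}\label{app:proofs}

\subsection{Differentiability}

\begin{proof}[Proof of Theorem~\ref{thm:diff}]
Put $w_i=A_i^\epsilon(1-A_i^\epsilon)>0$ and $W=\sum_iw_i$. The sum of the right sides of \eqref{eq:logistic} is smooth in $(c,\tau)$, and its derivative in $\tau$ is $W/\epsilon>0$. By the implicit function theorem, $\tau$ is a smooth function of $c$, and hence so is $A^\epsilon$. Each $c_i$ is a differentiable function of $x_i$, so $A^\epsilon$ is differentiable in $\cX$.

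Differentiating \eqref{eq:logistic} gives $dA_i^\epsilon=w_i(d\tau-dc_i)/\epsilon$. These differentials sum to zero, so $d\tau=\sum_jw_j\,dc_j/W$. For the squared cost $dc_j=2\,dx_j$, and therefore
\[
\frac{\partial A_i^\epsilon}{\partial x_j}=\frac{2w_i}{\epsilon}\Big(\frac{w_j}{W}-\mathbb I(i=j)\Big).
\]
This is nonzero because $0<w_j<W$.
\end{proof}

\subsection{Bias}\label{app:bias}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
Relabel the scores so that $x_1\le\dots\le x_n$, and put
\[
t=\delta/\epsilon,\qquad z_i=|A_i^\epsilon-A_i|,\qquad u=z_k,\qquad v=z_{k+1},\qquad r=\Big(\frac1n\sum_iz_i^2\Big)^{1/2}.
\]
By Proposition~\ref{prop}, $\bias=\sqrt{2/n}\;r$.

Formula \eqref{eq:logistic} gives $(1-u)/u=e^{(\tau-c_k)/\epsilon}$ and $(1-v)/v=e^{(c_{k+1}-\tau)/\epsilon}$. The product of these odds is $e^{2t}$, that is,
\begin{equation}\label{eq:odds}
(u+v)+(e^{2t}-1)\,uv=1.
\end{equation}

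Both $A^\epsilon$ and $A$ sum to $k$, so $\sum_{i\le k}z_i=\sum_{i>k}z_i$. Call this common value $m$. Since \eqref{eq:logistic} is decreasing in $c_i$, we have $z_i\le u$ for $i\le k$ and $z_i\le v$ for $i>k$. Hence
\begin{equation}\label{eq:mass}
m\le ku,\qquad m\le(n-k)v,\qquad nr^2\le mu+mv.
\end{equation}
These bound both terms of \eqref{eq:odds} from below:
\begin{align*}
uv&=\frac{(n-k)v\cdot u+ku\cdot v}{n}\ \ge\ \frac{mu+mv}{n}\ \ge\ r^2,\\
(u+v)^2&\ge\Big(\frac mk+\frac m{n-k}\Big)(u+v)=4\kappa^2\,\frac{mu+mv}{n}\ \ge\ 4\kappa^2r^2.
\end{align*}
So $2\kappa r+(e^{2t}-1)r^2\le1$. Solving this quadratic inequality gives
\[
r\le\frac1{\kappa+\sqrt{\kappa^2-1+e^{2t}}},
\]
which is the first inequality of \eqref{eq:main}. The second follows from $\kappa\ge1$.

If the scores take only two values, all three inequalities in \eqref{eq:mass} are equalities, and so is the bound on $r$. Such scores are limits of distinct scores with the same gap and the same $A$. The assertion about the supremum follows, since $A^\epsilon$ is continuous in $\cX$ by Theorem~\ref{thm:diff}.
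\end{proof}

\section{The Range of the Original Bound}\label{app:compare}

\begin{proof}[Proof of Corollary~\ref{cor}]
Keep the notation of Appendix~\ref{app:bias}, and put $D=n\bias$ and $L=\ln(2n)\ge\ln4$. Inequality \eqref{eq:claim} reads $tD\le L$.

(i) and (ii). Suppose first that $s=t-L/2\ge0$. Theorem~\ref{thm:bias} gives $D\le\sqrt{2n}\,e^{-t}=e^{-s}$. From $e^s\ge1+s$ and $e^s\ge2s$ we get
\[
\sqrt2\,e^s\ge e^s+0.4\,e^s\ge1+1.8s\ge1+2s/L=2t/L.
\]
Thus $tD\le L/\sqrt2$. This proves (i) in this case, and also the second condition of (ii).

Suppose next that $t<L/2$. By \eqref{eq:odds}, $u+v\le1$, so \eqref{eq:mass} gives
\[
D^2=2nr^2\le2m\le2\min(k,n-k).
\]
Hence $tD\le L\sqrt{\min(k,n-k)/2}$. This completes (i), which implies the first condition of (ii).

(iii). The function $g(n)=\sqrt{2n}/\ln(2n)$ decreases for $4\le2n\le e^2$ and increases afterwards. Also
\[
g(2)=1.44\ldots,\qquad g(248)=3.588\ldots,\qquad g(249)=3.593\ldots.
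\]
Let $n\le248$ and $b=3.59$, so that $g(n)<b$ and $b(\ln b-1)<1$. The tangent line bound $e^t\ge b(1+t-\ln b)$ gives $1+e^t\ge bt$. By Theorem~\ref{thm:bias}, $tD\le\sqrt{2n}/b<L$.

Let $n\ge249$, and choose $k=\lfloor n/2\rfloor$ and $t=\ln3.6>1.2809$. Then $\kappa^2\le n^2/(n^2-1)$, so $\kappa<1.00001$ and
\[
\kappa+\sqrt{\kappa^2-1+e^{2t}}\le\kappa(1+e^t)<4.6001<3.592\,t.
\]
By Theorem~\ref{thm:bias}, the supremum of $tD$ over distinct scores exceeds $\sqrt{2n}/3.592>L$.
\end{proof}

\begin{remark}
For fixed $k$, the factor $\sqrt{k/2}$ in (i) is the smallest one that works for all $n$. Indeed, take $e^{2t}=1+n/\ln n$ and let $n\to\infty$. Then $t/L\to1/2$ and $\kappa^2/n\to1/(4k)$, so the supremum of $D$ tends to $\sqrt{2k}$ and that of $tD/L$ tends to $\sqrt{k/2}$. In particular, for each fixed $k\ge3$, inequality \eqref{eq:claim} has counterexamples for all large $n$.
\end{remark}

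\end{document}
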